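\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Capacity Region Outer Bound for the $K$-user Perturbative Optical WDM Channel with Peak Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-phase modulation couples the users of a wavelength division multiplexed (WDM) fiber link and turns the link into an interference channel. For a simplified first-order perturbative model of this channel, with Gaussian noise and peak power constraints, Ramachandran, Liga, Barreiro and Alvarado obtained an outer bound on the capacity region by a genie-aided entropy argument. In this paper, we prove the same bound, for any number of users and all parameter values of that model, without using any information measure. A change of scale in one integral shows that, at rates above the bound, correct decoding almost always requires the received vector to be long compared with the noise. A change of sign of the noise shows that this requirement fails, asymptotically, at least half of the time. The only limit theorem needed is the weak law of large numbers for the noise energy. One further variance calculation shows that the error probability tends to one outside the bound.
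\end{abstract}

\section{Introduction}
The users of a wavelength division multiplexing (WDM) system occupy different wavelengths of one optical fiber. Because of the Kerr effect, the power sent by each user perturbs the phases of the others. This is called cross-phase modulation (XPM), and chromatic dispersion spreads it over several symbols. When the transmitters and receivers work separately, the link is an \emph{interference channel}, and its limits are described by a \emph{capacity region}.

Early multi-user treatments of the fiber include the multiple access model of \cite{taghavi} and the interference focusing scheme of \cite{ghozlan}. Ramachandran, Liga, Barreiro and Alvarado~\cite{rlba} considered a $K$-user first-order perturbative model that retains the dominant XPM terms, under peak power constraints. Their main theorem~\cite[Th.~1]{rlba} is an explicit outer bound on the capacity region. They complement it with a single-user lower bound~\cite[Th.~2]{rlba}, which applies a method of \cite{shamai} and is not reproved here. The proof of the outer bound reveals the interfering codewords to the receiver, applies Fano's inequality, and bounds the resulting entropies symbol by symbol through covariance determinants. The conference paper \cite{sppcom} refers back to that proof. The same genie-aided method appears in a recent study of average power constraints~\cite{average}, a setting about which we make no claim.

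The outer bound has the form $\log(1+\mathrm{SNR})$, where the signal-to-noise ratio is measured at the receiver. This suggests that only the received energy matters, much as in the output entropy bound of Kramer, Yousefi and Kschischang~\cite{kyk}. Indeed, once that energy is bounded, the theorem can be deduced from the converse for the additive white Gaussian noise (AWGN) channel. Such a deduction leaves all the work inside the cited converse, whose usual proofs rest on entropy inequalities~\cite[Sec.~9.2]{cover}, sphere packing~\cite{shannon}, or likelihood ratio thresholds~\cite{wolfowitz,verduhan,ppv}.

In this paper, we prove the outer bound directly from the definition of a code. We make two contributions, both for the model of \cite{rlba}: (i) a short proof of \cite[Th.~1]{rlba} at full strength, which uses one dilation and one reflection of the noise density and no coding theorem, and (ii) the corresponding strong converse. The closest earlier work is the threshold method, of which our Lemma~\ref{lem:dil} is a special case. The simplification comes from choosing the threshold so that the test merely compares two lengths. A sign symmetry then replaces the analysis of the likelihood ratio.

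\emph{Notation convention:} We write $X_k^n=(X_k[1],\ldots,X_k[n])$ for a block of symbols of user $k$, and $\jmath=\sqrt{-1}$. The standard inner product and norm on $\mathbb{C}^n$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Integrals refer to Lebesgue measure on $\mathbb{C}^n=\mathbb{R}^{2n}$. Logarithms are binary.

\emph{Paper Organization:} Sec.~\ref{sec:prelim} fixes the model and the definitions. Sec.~\ref{sec:main} states the results and compares the argument with earlier ones. Sec.~\ref{sec:conc} gives conclusions, and the appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Channel Model}
Let $\mathcal{W}_k\triangleq\{1,\ldots,K\}\setminus\{k\}$ and $\mathcal{M}\triangleq\{-M,\ldots,M\}$, where $M$ is the one-sided memory. In the model of \cite{rlba}, receiver $k$ observes
\begin{align}
Y_k[i]&=X_k[i]\bigl(1+\jmath\,\Theta_k[i]\bigr)+N_k[i], \label{eq:model}\\
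\Theta_k[i]&\triangleq\sum_{w\in\mathcal{W}_k}\sum_{m\in\mathcal{M}}c_{k,w}^m\,|X_w[i-m]|^2, \label{eq:theta}
\end{align}
for $1\le i\le n$. The XPM coefficients $c_{k,w}^m$ are nonnegative reals, and inputs with a time index outside $\{1,\ldots,n\}$ are zero. Every codeword of user $k$ obeys
\begin{align}
|x_k[i]|^2\le P_k,\qquad 1\le i\le n. \label{eq:peak}
\end{align}

The noise block $N_k^n$ is independent of the messages. Its entries are i.i.d.\ circularly symmetric complex Gaussian with $\mathbb{E}|N_k[i]|^2=2\sigma_k^2>0$.\footnote{The real and imaginary parts thus have variance $\sigma_k^2$ each. This is the normalization used in the proofs of \cite{rlba} and stated in \cite{sppcom}.} The proof of the outer bound needs just two properties of this distribution:
\begin{itemize}
\item[(N1)] The density $\phi(z)$ of $N_k^n$ is a nonincreasing function of $\|z\|$. In particular, $-N_k^n$ has the same law as $N_k^n$.
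\item[(N2)] $\|N_k^n\|^2/n\to2\sigma_k^2$ in probability, by the weak law of large numbers.
\end{itemize}

\subsection{Information-theoretic Preliminaries}
In a code of length $n$ and rates $(R_1,\ldots,R_K)$, the messages $M_1,\ldots,M_K$ are independent, and $M_k$ is uniform on a set of $\lceil2^{nR_k}\rceil$ elements. Encoder $k$ maps $M_k$ to a codeword $X_k^n$ satisfying \eqref{eq:peak}. Decoder $k$ is a measurable map from $Y_k^n$ to an estimate $\hat M_k$, which may be an error symbol. We set
\begin{align}
P_e\triangleq\Pr\{\hat M_k\ne M_k\text{ for some }k\}.
\end{align}

\begin{definition}[Achievability and Capacity Region]
We call $(R_1,\ldots,R_K)$ \emph{achievable} when some sequence of codes with these rates has $P_e\to0$ as $n\to\infty$. The smallest closed set containing every achievable tuple is the \emph{capacity region} $\mathcal{C}_K$.
\end{definition}

\section{Main Results}\label{sec:main}
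We state the outer bound in Sec.~\ref{sec:outer} and its strong form in Sec.~\ref{sec:strong}. Earlier proofs are discussed in Sec.~\ref{sec:compare}.

\subsection{Capacity Region Outer Bound}\label{sec:outer}
The decoder enters the argument only through the next lemma. It says that a user with many more than $\lambda^n$ messages is unlikely both to decode correctly and to receive at most $\lambda$ times the noise energy.

\begin{lemma}\label{lem:dil}
For every code for the channel \eqref{eq:model}, every user $k$ and every $\lambda>0$,
\begin{align}
P_e\ge\Pr\bigl\{\|Y_k^n\|^2\le\lambda\|N_k^n\|^2\bigr\}-\lambda^n2^{-nR_k}. \label{eq:dil}
\end{align}
\end{lemma}
\begin{proof}
The proof is a change of scale, given in Appendix~\ref{app:dil}.
\end{proof}

Define the power level
\begin{align}
Q_k\triangleq P_k\Biggl(1+\biggl(\sum_{w\in\mathcal{W}_k}P_w\sum_{m\in\mathcal{M}}c_{k,w}^m\biggr)^{2}\Biggr). \label{eq:Q}
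\end{align}
The following is \cite[Th.~1]{rlba}, with the same hypotheses and constants.

\begin{theorem}\label{thm:outer}
For the channel \eqref{eq:model} under the peak power constraints \eqref{eq:peak}, every $(R_1,\ldots,R_K)\in\mathcal{C}_K$ satisfies
\begin{align}
R_k\le U_k\triangleq\log\Bigl(1+\frac{Q_k}{2\sigma_k^2}\Bigr),\qquad k=1,\ldots,K. \label{eq:outer}
\end{align}
\end{theorem}
\begin{proof}
The proof is a change of sign, given in Appendix~\ref{app:outer}.
\end{proof}

The idea is as follows. The noiseless output has energy at most $nQ_k$. At least one of the two equally likely noise vectors $\pm N_k^n$ has a nonpositive real inner product with it. For that sign, the received energy is at most $nQ_k+\|N_k^n\|^2$, which is about $2^{U_k}\|N_k^n\|^2$. Lemma~\ref{lem:dil} then keeps $P_e$ away from zero whenever $R_k>U_k$.

\subsection{Strong Converse}\label{sec:strong}
Using a variance bound in place of the change of sign gives a sharper conclusion. It is not needed for Theorem~\ref{thm:outer}.

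\begin{theorem}\label{thm:strong}
For the channel \eqref{eq:model} under the peak power constraints \eqref{eq:peak}, suppose that $R_k>U_k$ for some $k$. Then $P_e\to1$ along every sequence of codes with rates $(R_1,\ldots,R_K)$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:strong}.
\end{proof}

Theorem~\ref{thm:strong} is the counterpart of the classical strong converse for the AWGN channel (see, e.g., \cite{yoshihara}). It says nothing about tuples that satisfy \eqref{eq:outer} but lie outside $\mathcal{C}_K$.

\begin{remark}
The proofs use the form of the nonlinearity only to show that $Y_k^n-N_k^n$ is a function of the messages with energy at most $nQ_k$. Suppose that further input-dependent terms, of total modulus at most $\delta$ per symbol, are added to \eqref{eq:model}. Both theorems then hold with $(\sqrt{Q_k}+\delta)^2$ in place of $Q_k$.
\end{remark}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}
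All the arguments below, including ours, need the elementary bound on $\Theta_k[i]$ that leads to $Q_k$. They differ in what else they need.

\emph{Entropy proofs:} The proof in \cite[App.~B]{rlba} uses a genie, Fano's inequality, data processing, subadditivity of differential entropy, and the Gaussian maximum entropy theorem. It continues with a determinant--trace inequality, a maximization over the interfering sequences, and Jensen's inequality over time. It can be shortened by fixing the interfering messages at values for which the conditional error probability of user $k$ is at most $P_e$. The noiseless outputs then form an AWGN code of power at most $Q_k$. The textbook converse for that code~\cite[Sec.~9.2]{cover} still rests on Fano's inequality, the calculus of mutual information, and the maximum entropy theorem. None of these is used here.

\emph{Sphere packing:} The picture behind our proof is Shannon's~\cite{shannon}, and $\lambda^n$ is his ratio of two volumes. The usual rigorous form of his argument confines the output to a ball with high probability, and shows that a reliable decoding set of arbitrary shape cannot have much less volume than a noise ball. Here the pointwise comparison of $\phi$ with its own dilate handles all shapes at once, and no concentration estimate for the output is needed.

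\emph{Threshold bounds:} The converses in \cite{wolfowitz,verduhan,ppv} test the channel density against an output density. Lemma~\ref{lem:dil} is the standard threshold bound with output density $\lambda^{-n}\phi(y/\sqrt{\lambda})$ and threshold $\lambda^n$, so we do not claim it as a new inequality. The geometry of such Gaussian tests is described in \cite{vazquez}. One normally proceeds by writing out the log-likelihood ratio, finding its mean and variance for each codeword, and applying a concentration inequality. With the threshold equal to the normalizing factor $\lambda^n$, the familiar device of symmetrization suffices. The proof of Theorem~\ref{thm:outer} never uses the formula for the Gaussian density, and it computes no moment that involves a codeword.

\section{Conclusions}\label{sec:conc}
The outer bound of \cite{rlba} for the peak-limited perturbative WDM channel follows from three facts: the noiseless output has energy at most $nQ_k$, the noise density is radially nonincreasing, and the noise energy obeys the law of large numbers. One more variance calculation gives the strong converse outside that bound. Since the argument sees only one receiver and its total energy, a smaller outer region must draw on further structure. Natural candidates are the per-symbol amplitude limit, as used for the AWGN channel in \cite{tkb}, and the need for several receivers to decode at once.

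\appendices

\section{Proof of Lemma~\ref{lem:dil}}\label{app:dil}
In all appendices we fix $k$ and write $Y=Y_k^n$, $N=N_k^n$ and $S=Y-N$. The vector $S$ is a function of the messages, and hence is independent of $N$.

Let $J=\lceil2^{nR_k}\rceil$, and let $\mathcal{D}_1,\ldots,\mathcal{D}_J\subseteq\mathbb{C}^n$ be the disjoint decoding sets of user $k$. Let $\mathcal{G}$ be the event $\{\|Y\|^2\le\lambda\|N\|^2\}$. Condition on any values of the other users' messages, and let $s_u$ be the value of $S$ when $M_k=u$. Under this conditioning,
\begin{align}
&\Pr\{\mathcal{G},\ \hat M_k=M_k\}\notag\\
&\quad=\frac1J\sum_{u=1}^J\int_{\mathcal{D}_u}\mathbf{1}\bigl\{\|y\|^2\le\lambda\|y-s_u\|^2\bigr\}\,\phi(y-s_u)\,dy\notag\\
&\quad\stackrel{(a)}{\le}\frac1J\sum_{u=1}^J\int_{\mathcal{D}_u}\phi\bigl(y/\sqrt\lambda\bigr)\,dy
\stackrel{(b)}{\le}\frac{\lambda^n}{J}. \label{eq:chain}
\end{align}
Step (a) is (N1), because $\|y/\sqrt\lambda\|\le\|y-s_u\|$ wherever the indicator equals one. Step (b) holds because the sets $\mathcal{D}_u$ are disjoint and $\phi(y/\sqrt\lambda)$ has integral $(\sqrt\lambda)^{2n}$ over $\mathbb{R}^{2n}$.

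Averaging \eqref{eq:chain} over the other messages removes the conditioning. Therefore $\Pr\{\mathcal{G}\}\le P_e+\lambda^n2^{-nR_k}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
By \eqref{eq:theta} and \eqref{eq:peak}, we have $0\le\Theta_k[i]\le\sum_{w}P_w\sum_{m}c_{k,w}^m$. Hence
\begin{align}
\|S\|^2=\sum_{i=1}^n|X_k[i]|^2\bigl(1+\Theta_k[i]^2\bigr)\le nQ_k. \label{eq:energy}
\end{align}

Suppose that $R_k>U_k$, and choose $\lambda$ with $2^{U_k}<\lambda<2^{R_k}$. The first inequality says that $Q_k<2\sigma_k^2(\lambda-1)$. By (N2), the event
\begin{align}
\mathcal{A}\triangleq\bigl\{nQ_k\le(\lambda-1)\|N\|^2\bigr\}
\end{align}
therefore has probability tending to one. If $\mathcal{A}$ occurs and $\operatorname{Re}\langle S,N\rangle\le0$, then \eqref{eq:energy} gives
\begin{align}
\|Y\|^2\le\|S\|^2+\|N\|^2\le\lambda\|N\|^2. \label{eq:obtuse}
\end{align}
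Thus every code with rate $R_k$ for user $k$ satisfies
\begin{align}
P_e&\stackrel{(a)}{\ge}\Pr\{\mathcal{A},\ \operatorname{Re}\langle S,N\rangle\le0\}-\bigl(\lambda2^{-R_k}\bigr)^n\notag\\
&\stackrel{(b)}{\ge}\tfrac12\Pr\{\mathcal{A}\}-\bigl(\lambda2^{-R_k}\bigr)^n\;\xrightarrow{\,n\to\infty\,}\;\tfrac12.
\end{align}
Step (a) combines Lemma~\ref{lem:dil} with \eqref{eq:obtuse}. Step (b) holds because replacing $N$ by $-N$ preserves both the law of $(S,N)$ and the event $\mathcal{A}$, while it reverses the sign of $\operatorname{Re}\langle S,N\rangle$.

So no tuple with $R_k>U_k$ is achievable. Since $k$ was arbitrary and \eqref{eq:outer} defines a closed set, that set contains $\mathcal{C}_K$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
Choose $\lambda$ as in Appendix~\ref{app:outer}. By \eqref{eq:energy},
\begin{align}
\frac{\|Y\|^2-\lambda\|N\|^2}{n}
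&\le Q_k-(\lambda-1)\frac{\|N\|^2}{n}\notag\\
&\qquad+\frac{2\operatorname{Re}\langle S,N\rangle}{n}. \label{eq:strong}
\end{align}
The last term has mean zero and variance $4\sigma_k^2\,\mathbb{E}\|S\|^2/n^2\le4\sigma_k^2Q_k/n$, so it tends to zero in probability. By (N2), the right side of \eqref{eq:strong} then converges in probability to $Q_k-2\sigma_k^2(\lambda-1)<0$. The probability in \eqref{eq:dil} therefore tends to one. Since $\lambda<2^{R_k}$, Lemma~\ref{lem:dil} gives $P_e\to1$. \hfill$\square$

\end{document}
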